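# Dimension-Free Linear Speedup in Distributed Stochastic Approximation Can Require Nearly $d^{5/4}$ Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many communication rounds $M\ge2$ agents need to find the root of their average operator in $\mathbb R^d$, when the local true operators are Lipschitz and only the average is 1-point strongly monotone. With $N$ noisy evaluations and condition number $\kappa$, the `DisSACC` algorithm attains the dimension-free mean-squared error $\tilde O(\kappa^2\sigma^2/N)$ in $\tilde O(\kappa^2)$ rounds. Without noise, $\tilde O(d)$ rounds suffice. We show that noise breaks this ceiling. If $\kappa^2d\le N\le\mathrm{poly}(d)$ and $\kappa$ exceeds $d$ by a polylogarithmic factor, the dimension-free rate requires $\tilde\Omega(\min\{\kappa,d^{5/4}\})$ rounds, and stopping after $\tilde O(d)$ rounds multiplies the error by $\tilde\Omega(d)$. The bounds cover all randomized algorithms that access data through operator evaluations, with arbitrary local steps and messages. When each agent has a sample for every round, the second bound is tight up to logarithms, and so is the first for $\kappa\le d^{5/4}$.**

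## I. Introduction

In distributed stochastic approximation (SA), each of $M$ agents has a true operator $\bar G_i:\mathbb R^d\to\mathbb R^d$. Agent $i$ sees it only through noisy evaluations $G_i(\theta,o)$, where the sample $o$ has an unknown law $\mathcal D_i$ and

$$\mathbb E_{o\sim\mathcal D_i}[G_i(\theta,o)]=\bar G_i(\theta). \tag{1}$$

The agents communicate in rounds through a server to solve

$$\boxed{\ \bar G(\theta^\star)=0,\qquad \bar G:=\frac1M\sum_{i=1}^M\bar G_i.\ } \tag{2}$$

Zhu, Mitra and Heath [1] study (2) when each $\bar G_i$ is $L$-Lipschitz and $\bar G$ is 1-point strongly monotone with constant $\mu$. Let each agent have $R$ samples, and write $N=MR$ and $\kappa=L/\mu$. Their algorithm `DisSACC` uses $O(\kappa^2\log N)$ rounds and has mean-squared error (MSE)

$$\mathbb E\|\hat\theta-\theta^\star\|^2\le K\,\frac{\kappa^2\sigma^2}{N}, \tag{3}$$

where $K=O(\log N)$ and $\sigma$ bounds the scale of the noise and of the root. This is an $M$-fold linear speedup with no dependence on $d$.

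For ill-conditioned problems, the factor $\kappa^2$ dominates the communication cost. There are two classical ways to reduce it. Extragradient steps keep (3) and use $\tilde O(\kappa)$ rounds, where $\tilde O$ hides powers of $\log N$. Cutting planes use only $\tilde O(d)$ rounds, but under noise they give $K=\tilde O(d)$. This leads to our question: *Can an algorithm keep the dimension-free rate and communicate only about $d$ times?*

Our **contribution** is a negative answer. For $d\le T\le\tilde O(\min\{\kappa,d^{5/4}\})$, in the precise range given in Theorem 1, every $T$-round algorithm with a nontrivial guarantee (3) has

$$K=\tilde\Omega\big(d^5/T^4\big).$$

Thus the factor $d$ lost by cutting planes is unavoidable. Moreover, extragradient remains round-optimal, up to logarithms, for condition numbers as large as $d^{5/4}$.

**Related Works.** Earlier work falls into two groups.

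*Round complexity.* Before [1], a linear speedup for (2) with polynomially many rounds was proved in [2]. Lower bounds are known for distributed convex optimization [3]–[5] and, with order $\kappa$ up to logarithms, for strongly monotone federated variational inequalities [6]. Parallel and batched convex optimization are studied in [7]–[9]. To our knowledge, none of these round lower bounds exceeds the dimension by more than logarithmic factors. We borrow from [3] the device of splitting a chain between two groups of agents. From [7], [8] we borrow hidden random directions, and uninformative answers away from the known ones.

*Limits of cutting planes.* Stochastic cutting-plane methods for convex optimization are developed in [10], where a factor $d$ also appears if only the total noise variance is bounded. Superlinear query lower bounds are known for algorithms with limited *memory* [11], [12], which must relearn a hidden matrix many times. That is the closest idea to ours. Here memory is unlimited, and it is the sample budget that keeps the matrix hidden. Our scan of coordinates in a hidden order resembles the guessing game of [13].

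## II. Problem Formulation

Norms are Euclidean. Fix $L\ge1\ge\mu>0$ and $\sigma\ge1$, all known to the algorithm. An instance is *admissible* if it satisfies the following three assumptions, which imply those of [1].

**Assumption 1** (Lipschitzness). *Each $\bar G_i$ is $L$-Lipschitz, and $\|G_i(\theta,o)\|\le L(\|\theta\|+\sigma)$ for all $\theta,o$.*

**Assumption 2** (1-point strong monotonicity). *$\bar G$ has a root with $\|\theta^\star\|\le\sigma$, and $\langle\bar G(\theta),\theta^\star-\theta\rangle\ge\mu\|\theta^\star-\theta\|^2$ for all $\theta$.*

**Assumption 3.** *All samples are mutually independent, and those of agent $i$ have law $\mathcal D_i$.*

In a *query*, agent $i$ chooses a point $\theta$ and one of its samples, new or already used, and observes the vector $G_i(\theta,o)$. Each agent makes at most $R$ queries in total.

A *$T$-round algorithm* divides these queries among $T$ rounds in any adaptive way. A query may depend on shared randomness, on everyone's answers from earlier rounds, and on the same agent's earlier answers in the current round. The output $\hat\theta$ may depend on everything.

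This model includes `DisSACC`, local SA and drift-corrected methods. It does not limit message length or computation. Some limit on evaluations is necessary, since otherwise the agents could send their samples as entire functions in one round.

Throughout, $\ell:=\lceil\log_2N\rceil$.

## III. Construction

**Motivation.** An exact value of $\bar G$ gives a half-space containing $\theta^\star$, and about $d$ well-chosen half-spaces make substantial progress. To force many more rounds, we must make the algorithm search the same coordinates repeatedly. The noise must therefore make old half-spaces useless.

**Core Idea.** We split the parameter into parts $x$ and $y$. The root satisfies $y_j=\langle w_j,x\rangle$ for hidden vectors $w_j$. Its $x$-part consists of $m$ random *keys*, released one at a time.

Each new key changes the target for $y$. The next key is released only when $y$ matches that target on a random list of coordinates, which two groups of agents check in turn. This takes about $d/\ell$ rounds.

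The answer to a wrong coordinate $j$ has two parts. Its $y$-part reveals the present target. Its $x$-part is $\pm w_j$, which would predict every future target from its key. We hide this second part in noise.

**Parameters.** Set

$$D=\lfloor d/2\rfloor,\quad q=10\ell,\quad n=2\lfloor D/(32q)\rfloor,\quad S=nq,\quad m=4\lceil2T/n\rceil,$$

$$\gamma=\frac1{200m},\quad r=2\gamma\sqrt m=\frac1{100\sqrt m},\quad p=\frac{8\ell}{\gamma^2},\quad \eta=\frac1{100}\sqrt{\frac DN}.$$

The hypotheses of Theorem 1 give $d\ge\ell^5/c^4$, $m^4\ell=O(c^4d)$ and $N\ge d^2$. For small enough $c$, it follows that

$$m=\Theta(T\ell/d),\quad mn\ge8T,\quad S\le D/16,\quad mp\le D,\quad 10^4\ell\le D\le\sqrt N. \tag{4}$$

Write $\theta=(x,\,y/\sqrt D,\,z)$. Here $x=(x_1,\dots,x_m)$ with $x_b\in\mathbb R^p$, $y\in\mathbb R^D$, and $z$ pads the dimension to $d$.

**Hidden variables.** Draw the following independently and uniformly:

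- keys $a_1,\dots,a_m\in\{\pm p^{-1/2}\}^p$;
- a sign table $\varepsilon\in\{\pm1\}^{m\times D}$;
- indices $J_{k,s}\in[D]$ for $0\le k\le m$ and $1\le s\le S$.

Let $\pi(j)\in[p]$ be congruent to $j$ modulo $p$. For a sign table $\zeta$, let $w_j(\zeta)\in\mathbb R^{mp}$ have entry $\sqrt p\,\zeta_{bj}$ at position $(b,\pi(j))$ for each $b\in[m]$, and zeros elsewhere. Define the waypoints and targets

$$a^{(k)}=(a_1,\dots,a_k,0,\dots,0),\qquad Y^{(k)}_j=\langle w_j(\varepsilon),a^{(k)}\rangle .$$

Note that $Y_j^{(k)}-Y_j^{(k-1)}=\pm1$, and this sign flips with $\varepsilon_{kj}$. Before rescaling, the root will be $\theta^\circ=(a^{(m)},Y^{(m)}/\sqrt D,0)$.

**Locating a point.** Let $[\![t]\!]=\min\{1,\max\{0,t\}\}$. Define

$$\tau_b=[\![\,4(\langle x_b,a_b\rangle-\gamma\|x_b\|)\,]\!],\qquad \nu_b=\max_{b'\ge b}\tau_{b'},\qquad e_b=\nu_ba_b-x_b. \tag{5}$$

Put $e=(e_1,\dots,e_m)$ and $k=k(x)=\#\{b:\nu_b=1\}$. Also put

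$$\Delta_j=\sqrt{mp}\,\Big(\sum_{b=1}^m (x-a^{(k)})_{b,\pi(j)}^2\Big)^{1/2}.$$

This quantity does not involve $\varepsilon$. By Cauchy–Schwarz,

$$|\langle w_j(\varepsilon),x\rangle-Y_j^{(k)}|\le\Delta_j. \tag{6}$$

**Tests.** Each test $s\in\{0,\dots,S+1\}$ has a level $f_s(\theta)\in[0,1]$ and a vector $V_s(\theta)\in\mathbb R^d$. The vector is needed only where $f_s>0$. Let $\Pi_t$ be the projection onto the origin-centered ball of radius $t$, and let $\mathbf 1_j$ be the $j$-th unit vector of $\mathbb R^D$.

- Test $0$ has $f_0=[\![\,\|e\|/r-1\,]\!]$ and $V_0=(e/(r\|e\|),0,0)$.
- For $1\le s\le S$, with $j=J_{k,s}$,
$$f_s=[\![\,4(|Y^{(k)}_j-y_j|-\Delta_j)-1\,]\!],\qquad V_s=\operatorname{sign}(Y^{(k)}_j-y_j)\,\big(-w_j(\varepsilon),\sqrt D\,\mathbf 1_j,0\big). \tag{7}$$
- Test $S+1$ has $f_{S+1}=1$. Its vector is $(a^{(k+1)}-a^{(k)},0,0)$ if $k<m$, and $\Pi_1(\theta^\circ-\theta)$ if $k=m$.

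Divide tests $1,\dots,S$ into $n$ consecutive *links* of $q$ tests each. Divide the agents into groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. One group *owns* the odd links and the other owns the even links.

For $1\le s\le S$, set $\omega_{i,s}=M/(\text{size of }i\text{'s group})$ if $i$ owns the link containing $s$, and $\omega_{i,s}=0$ otherwise. Set $\omega_{i,0}=\omega_{i,S+1}=1$. Then $0\le\omega_{i,s}\le3$, and its average over agents is $1$.

> **Oracle 1: the noisy operator $F_i(\theta,o)$**
>
> **Sample:** $o=(u,\zeta)$ has independent entries. Each $u_s$ is uniform on $(0,1)$, and $\zeta_{bj}\in\{\pm1\}$ has mean $\eta\varepsilon_{bj}$.
>
> 1. Scan $s=0,1,\dots,S+1$, and stop at the first $s$ with $u_s<f_s(\theta)^\ell$.
> 2. Let $\hat V_s$ be $V_s$, except that the vector $w_j(\varepsilon)$ displayed in (7) is replaced by $w_j(\zeta)/\eta$.
> 3. Return $\omega_{i,s}\hat V_s+\Pi_{10\sqrt m}(\theta)-\theta$.

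The scan stops at $s$ with probability $\lambda_s=f_s^\ell\prod_{s'<s}(1-f_{s'}^\ell)$. Hence the true operators are

$$\bar F_i(\theta)=\sum_s\omega_{i,s}\lambda_sV_s+\Pi_{10\sqrt m}(\theta)-\theta. \tag{8}$$

**Remark.** *An algorithm may spend many samples on a few coordinates and learn their vectors $w_j$ exactly. This does not reveal the keys, because $\varepsilon$ is independent of them. To shorten a search, it has to predict a constant fraction of the $D$ targets.*

## IV. Main Result and Discussion

**Theorem 1** (Main Result). *There is a universal constant $c>0$ such that the following holds. Let $M\ge2$, $N\ge\kappa^2$ and*

$$d\le T\le c\min\{\kappa/\ell^2,\ (d/\ell)^{5/4}\}.$$

*Then for every $T$-round algorithm there is an admissible instance in $\mathbb R^d$ with*

$$\mathbb E\|\hat\theta-\theta^\star\|^2\ \ge\ c\,\sigma^2\min\Big\{1,\ \frac{\kappa^2}{N}\cdot\frac{(d/\ell)^5}{T^4}\Big\}. \tag{9}$$

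**Corollary 1** (Rounds for Linear Speedup). *There are universal constants $c',C>0$ such that the following holds. Let $M\ge2$, $K\ge1$ and $N\ge CK\kappa^2$, and suppose that*

$$T_0:=c'\min\{\kappa/\ell^2,\ (d/\ell)^{5/4}K^{-1/4}\}\ \ge\ d.$$

*Then any algorithm that satisfies (3) on all admissible instances uses more than $T_0$ rounds.*

For comparison, we record what two classical methods achieve. Part (a) is standard for this operator class [14], and part (b) uses the center-of-gravity method.

**Proposition 1** (Upper Bounds). *Provided $R\ge T$, the guarantee (3) is attainable on all admissible instances with*

*(a) $T=O(\kappa\ell)$ and $K=O(\ell)$;*

*(b) $T=O(d\ell)$ and $K=O(d\ell^2)$. If the answers are noiseless, $K=O(1)$ is attainable with this $T$.*

These results have the following consequences.

• *More Rounds than Dimensions.* Take $M=R=d^3$ and $\kappa=d^{5/4}$. The rate of `DisSACC` then takes $\tilde\Theta(d^{5/4})$ rounds, while the same accuracy without noise takes $\tilde O(d)$. No noiseless construction could prove this lower bound.

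• *How Far `DisSACC` Can Be Improved.* Let $d$ be large, $\kappa^2d\le N\le\mathrm{poly}(d)$, $d\ell^2\lesssim\kappa\le d^{5/4}$ and $R\gtrsim\kappa\ell$. At the same MSE, its $\tilde O(\kappa^2)$ rounds can be reduced to $\tilde O(\kappa)$ and, up to logarithms, no further. Local steps and long messages do not change this.

• *The Price of Cutting Planes.* Let $T=\Theta(d\ell)$ be as in Proposition 1(b), with $d\gtrsim\ell^9$, $\kappa\gtrsim d\ell^3$, $N\ge\kappa^2d$ and $R\ge T$. The best possible $K$ then lies between $\Omega(d/\ell^9)$ and $O(d\ell^2)$.

**Remark.** *We do not determine the round complexity for $\kappa\gg d^{5/4}$, and the exponent $5/4$ may not be optimal. The hard instance uses two freedoms allowed in [1]: $\bar G$ is only 1-point monotone, and the noisy operators need not be Lipschitz. The theorem makes no claim about convex problems, or about the Lipschitz noisy operators of [2].*

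## V. Analysis

Two facts establish the geometry of the instance, and three more limit what an algorithm can learn. All implied constants are universal.

**Fact 1** (Waypoints). *For every $x$,*

$$\langle e,a^{(m)}-x\rangle\ge\|e\|(\|e\|-r/2),\qquad \|x-a^{(k(x))}\|\le4\|e\|.$$

*Moreover, $x\mapsto e$ is $6\sqrt m$-Lipschitz.*

*Proof.* Suppose $\nu_b<1$. Since $\tau_b\le\nu_b$ and $\|x_b\|\le\nu_b+\|e_b\|$, we have $\langle x_b,a_b\rangle\le\nu_b/4+\gamma(\nu_b+\|e_b\|)$. Therefore

$$\langle e_b,a_b\rangle\ge\nu_b/2-\gamma\|e_b\|. \tag{10}$$

For every $b$, it follows that

$$\langle e_b,a_b-x_b\rangle=\|e_b\|^2+(1-\nu_b)\langle e_b,a_b\rangle\ge\|e_b\|^2-\gamma\|e_b\|.$$

Summing and using $\sum_b\|e_b\|\le\sqrt m\|e\|$ gives the first claim.

The sequence $\nu_b$ is nonincreasing, so $x_b-a_b=-e_b$ for $b\le k(x)$. For $b>k(x)$, (10) gives $\nu_b\le3\|e_b\|$, and hence $\|x_b\|\le4\|e_b\|$. This proves the second claim. The last holds because each $\nu_b$ is $5$-Lipschitz. □

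So test $0$ points toward the root unless $x$ is close to a waypoint.

**Fact 2** (Regularity). *Suppose $\|\theta^\circ\|\le10\sqrt m$, and let $\bar F=\frac1M\sum_i\bar F_i$. Then:*

*(a) $\bar F(\theta^\circ)=0$ and $\langle\bar F(\theta),\theta^\circ-\theta\rangle\ge\|\theta^\circ-\theta\|^2/(6400m)$;*

*(b) each $\bar F_i$ is $O(\ell D)$-Lipschitz;*

*(c) $\|F_i(\theta,o)\|\le\|\theta\|+B$, for a deterministic $B=O(\sqrt{mpN/D})$.*

*Proof.* (a) At $\theta^\circ$ we have $e=0$, $k=m$ and $f_0=\dots=f_S=0$. Thus $\bar F(\theta^\circ)=0$.

Let $v=\theta^\circ-\theta$, and consider any $s$ with $\lambda_s>0$.

- If $s=0$, then $\|e\|>r$, and Fact 1 gives $\langle V_0,v\rangle\ge1/2$.
- If $1\le s\le S$, then $Y^{(m)}_j=\langle w_j(\varepsilon),a^{(m)}\rangle$ cancels from the inner product. By (6) and $f_s>0$,
$$\langle V_s,v\rangle=\operatorname{sign}(Y_j^{(k)}-y_j)\big(\langle w_j(\varepsilon),x\rangle-y_j\big)\ge|Y_j^{(k)}-y_j|-\Delta_j\ge\tfrac14 .$$
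- If $s=S+1$, then $f_0<1$, so $\|x-a^{(k)}\|\le8r$. For $k<m$ we get $\langle V_s,v\rangle\ge1-8r\ge1/2$. For $k=m$ we get $\langle V_s,v\rangle\ge\min\{1,\|v\|^2\}$.

Since $\sum_s\lambda_s=1$, these bounds and the projection inequality give

$$\langle\bar F(\theta),v\rangle\ge\tfrac14\min\{1,\|v\|^2\}+(\|\theta\|-10\sqrt m)_+^2 .$$

If $\|v\|\le40\sqrt m$, the first term suffices. Otherwise the second is at least $\|v\|^2/4$.

(b) Regard $\lambda$ as a function of $(f_0,\dots,f_S)\in[0,1]^{S+1}$, and put $A_s=\prod_{s'<s}(1-f_{s'}^\ell)$. Then $\|\partial\lambda/\partial f_s\|_1\le2\ell A_sf_s^{\ell-1}$. We also have $f^{\ell-1}\le2f^\ell+2^{1-\ell}$, $\sum_sA_sf_s^\ell\le1$ and $S+1\le2^\ell$. Summing over $s$ gives

$$\|\lambda(f)-\lambda(f')\|_1\le8\ell\,\|f-f'\|_\infty. \tag{11}$$

It suffices to bound the Lipschitz constant locally on the open sets $\{\|e\|>2r\}$ and $\{\|e\|<3r\}$, which cover $\mathbb R^d$. On the first set, $\lambda_0=1$. On the second, $\|x-a^{(k(x))}\|\le12r<1/2$, so $k(x)$ is locally constant. There, by (4) and Fact 1, each $f_s$ is locally $O(\sqrt D)$-Lipschitz in $\theta$.

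All $V_s$ have norm $O(\sqrt D)$. By (11), the variation of the weights in (8) therefore contributes $O(\ell D)$.

It remains to consider the variation of the vectors.

- $V_0$ is locally $O(m^{3/2})$-Lipschitz on $\{\|e\|>r/2\}$, and $f_0$ vanishes on $\{\|e\|<r\}$.
- For $1\le s\le S$, $V_s$ is locally constant except where $y_j=Y_j^{(k)}$, and $f_s$ vanishes near such points.
- $V_{S+1}$ and the projection term are locally $1$-Lipschitz.

Together these contribute $O(D)$.

(c) We have $\|\hat V_s\|\le\sqrt{mp}/\eta+O(\sqrt D)$ and $N\ge D^2$. The projection term has norm at most $\|\theta\|$. □

We now run an arbitrary $T$-round algorithm against Oracle 1. Probabilities include the hidden variables, and we do not condition on $\|\theta^\circ\|\le10\sqrt m$. Order the queries by round, then by agent, then by local time. Treat the output as one further, last point.

A query is *in phase $k$* if $\|e\|<2r$ and $k(x)=k$. Such a query

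- *clears link $h$*, for $0\le h\le n$, if $f_s<1$ for all $s\le hq$;
- *completes phase $k$* if it clears link $n$;
- is *accurate* if $|Y^{(k)}_j-y_j|<\Delta_j+1/2$ for at least $3D/4$ of the indices $j\in[D]$.

By (7), the inequality in the last item is exactly the condition $f_s<1$ for a test with index $j$. Let $t_{k,h}$ be the first round in which some query clears link $h$ in phase $k$.

**Fact 3** (Keys Cannot Be Guessed). *For $k\in[m]$, let $\mathcal A_k$ be the event that some query or the output has $\nu_k>0$, although no earlier query has completed phase $k-1$. Then $\mathbb P(\mathcal A_k)\le m(N+1)N^{-4}$.*

*Proof.* Modify the oracle by setting $\tau_b=0$ for all $b\ge k$, and setting $V_{S+1}=0$ in phase $k-1$. Run the algorithm on it with the same samples and randomness. This run is independent of $a_k,\dots,a_m$.

The two oracles agree on every query that has $\nu_k=0$ and does not complete phase $k-1$. So on $\mathcal A_k$, some point of the modified run satisfies $\langle x_b,a_b\rangle>\gamma\|x_b\|$ for some $b\ge k$. For each point and each $b$, Hoeffding's inequality bounds this probability by $e^{-p\gamma^2/2}\le N^{-4}$. □

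Fact 3 forces the phases to be completed in order.

**Fact 4** (Links Require Communication). *For $h\in[n]$, let $\mathcal B_{k,h}$ be the following event: in round $t_{k,h-1}$, an agent that does not own link $h$ clears it in phase $k$, and its first query to do so is not accurate. Then $\mathbb P(\mathcal B_{k,h})\le N^{-3}$.*

*Proof.* Modify the oracle so that, whenever a scan in phase $k$ arrives at link $h$, it returns only $\Pi_{10\sqrt m}(\theta)-\theta$. The modified run is independent of the $q$ indices $J_{k,s}$ of that link.

Before round $t_{k,h-1}$ no scan arrives at the link, so the two runs agree. In that round, consider a non-owner whose scan arrives at the link but whose query does not clear it. The true scan stops inside the link, where $\omega_{i,s}=0$, so the two answers again agree. Hence each non-owner makes the same queries in both runs, up to and including its first one that clears the link.

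On $\mathcal B_{k,h}$, therefore, some inaccurate phase-$k$ query of the modified run has $f_s<1$ on all $q$ tests of the link. Accuracy does not depend on the indices. A union bound gives probability at most $N(3/4)^q\le N^{-3}$. □

The only remaining shortcut is an accurate query. The next fact, which is where the noise is used, makes that unlikely.

**Fact 5** (Targets Cannot Be Predicted). *For $1\le k<m$, call phase $k$ broken if an accurate phase-$k$ query is made before any query in a higher phase. This has probability at most $1/100$.*

*Proof.* Let $\mathbb Q$ be the law obtained by making row $k$ of every sampled table $\zeta$ consist of fair signs.

Condition on the hidden variables, the algorithm's randomness, and all sample entries outside that row. These have the same law under $\mathbb P$ and $\mathbb Q$. Each query then reads at most one remaining sign. A sign of mean $\pm\eta$ has divergence at most $\eta^2$ from a fair sign. By the chain rule, the laws of the hidden variables and the run satisfy

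$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le N\eta^2=10^{-4}D. \tag{12}$$

We next bound the probability under $\mathbb Q$. We may answer all queries in higher phases with zero, since this does not affect the event. The run then depends on row $k$ of $\varepsilon$ only through the indices $J_{k,1},\dots,J_{k,S}$. Call all other indices *unlisted*. Condition on everything except the signs $\varepsilon_{kj}$ with $j$ unlisted. This fixes all queries.

A phase-$k$ query has $\|x-a^{(k)}\|\le8r$. Each value of $\pi$ is taken at most $2D/p$ times, so

$$\#\{j:\Delta_j\ge\tfrac12\}\le4\sum_j\Delta_j^2\le8Dm(8r)^2\le D/16 .$$

Also $S\le D/16$. An accurate query must therefore have $|Y_j^{(k)}-y_j|<1$ for at least $5D/8$ unlisted indices.

The two possible values of $Y^{(k)}_j$ are $2$ apart. These events are thus independent, each with probability at most $1/2$. Hoeffding's inequality and a union bound give $\mathbb Q(\text{broken})\le Ne^{-D/32}$.

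Finally, data processing gives $\mathbb P(E)\ln(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$ for any event $E$. By (4) and (12),

$$\mathbb P(\text{broken})\le\frac{10^{-4}D+\ln2}{D/32-\ln N}\le\frac1{100}.\qquad\square$$

We can now combine the five facts.

**Proof of Theorem 1.** Consider three conditions:

1. $\|\theta^\circ\|\le10\sqrt m$.
2. None of the events $\mathcal A_k$, $\mathcal B_{k,h}$ with $k\in[m]$, $h\in[n]$ occurs.
3. At least $m/4$ of the phases $1,\dots,m/2$ are unbroken.

Since $\mathbb E\|\theta^\circ\|^2=2m$, the first fails with probability at most $0.02$. By Facts 3 and 4, the second fails with probability at most $3/N^2$. By Fact 5 and Markov's inequality, the third fails with probability at most $0.02$. So all three hold with probability at least $0.9$. Assume that they do.

Suppose an unbroken phase $k\le m/2$ is completed. Since $\mathcal A_{k+1}$ does not occur, no query in a higher phase precedes its first completion. Hence all phase-$k$ queries up to and including that completion are inaccurate.

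We claim that $t_{k,h+1}>t_{k,h-1}$ for $1\le h<n$. Otherwise $t_{k,h-1}=t_{k,h}=t_{k,h+1}$. The first agent to clear link $h+1$ also clears link $h$, and it owns only one of the two. Its first query clearing the other is inaccurate. Then $\mathcal B_{k,h}$ or $\mathcal B_{k,h+1}$ occurs, a contradiction. Consequently

$$t_{k,n}\ge t_{k,0}+n/2. \tag{13}$$

Now suppose the output has $\nu_{m/2+1}>0$. Since no $\mathcal A_k$ occurs, phases $0,\dots,m/2$ were all completed, with $t_{k,0}\ge t_{k-1,n}$. Summing (13) over the unbroken phases gives $T\ge1+mn/8$, contradicting (4).

The output therefore has $\langle\hat x_b,a_b\rangle\le\gamma\|\hat x_b\|$ for all $b>m/2$. For each such $b$, $\|\hat x_b-a_b\|^2\ge1-\gamma^2\ge1/2$. Thus $\|\hat\theta-\theta^\circ\|^2\ge m/4$. By averaging, some fixed choice of the hidden variables has $\|\theta^\circ\|\le10\sqrt m$ and MSE at least $m/5$.

It remains to rescale. Put

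$$\rho=\sigma\min\Big\{\frac1{10\sqrt m},\ \frac{\kappa}{6400\,mB}\Big\},\qquad G_i(\theta,o)=6400\,\mu m\rho\,F_i(\theta/\rho,o).$$

By Fact 2(a), Assumption 2 holds with $\theta^\star=\rho\theta^\circ$. By Fact 2(b), the Lipschitz constants are $O(\mu m\ell D)=O(\mu T\ell^2)$. For small $c$, both these constants and $6400\mu m$ are at most $L$. Fact 2(c) then gives $\|G_i(\theta,o)\|\le L\|\theta\|+L\sigma$, so the instance is admissible.

The scaling is deterministic, so an algorithm for $G_i$ is also an algorithm for Oracle 1. Its worst-case MSE is therefore at least

$$\frac{\rho^2m}{5}=\Omega\Big(\sigma^2\min\Big\{1,\ \frac{\kappa^2}{N}\cdot\frac{D}{m^2p}\Big\}\Big).$$

Since $p=\Theta(m^2\ell)$ and $m=\Theta(T\ell/d)$, we have $D/(m^2p)=\Theta((d/\ell)^5/T^4)$. This proves (9). □

**Proof of Corollary 1.** Pad an algorithm with at most $T_0$ rounds to exactly $\lfloor T_0\rfloor\ge d$ rounds. For $c'\le c$, Theorem 1 gives MSE at least $c\sigma^2\min\{1,K\kappa^2/(c'^4N)\}$. This contradicts (3) once $c'^4<c$ and $C>1/c$. □

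**Proof of Proposition 1.** In each round, all agents evaluate $H=\lfloor R/T\rfloor$ fresh samples at one common point, and the server averages the answers.

(a) Start at $0$ and let $\alpha=1/(4L)$. In two rounds, compute $\theta'=\Pi_\sigma(\theta+\alpha g)$ and $\theta^+=\Pi_\sigma(\theta+\alpha g')$, where $g,g'$ are the averages at $\theta,\theta'$. Each has conditional variance at most $v=4L^2\sigma^2/(MH)$. The two projection inequalities and Young's inequality give

$$\|\theta^+-\theta^\star\|^2\le\|\theta-\theta^\star\|^2-\|\theta'-\theta\|^2+\alpha^2\|g-g'\|^2+2\alpha\langle g',\theta'-\theta^\star\rangle.$$

Take expectations and use Assumption 2, together with

$$\mathbb E\|g-g'\|^2\le3L^2\,\mathbb E\|\theta-\theta'\|^2+6v,\qquad 2\|\theta'-\theta^\star\|^2\ge\|\theta-\theta^\star\|^2-2\|\theta-\theta'\|^2.$$

This yields

$$\mathbb E\|\theta^+-\theta^\star\|^2\le\Big(1-\frac1{4\kappa}\Big)\mathbb E\|\theta-\theta^\star\|^2+6\alpha^2v.$$

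With $T=2\lceil4\kappa\ell\rceil$, the MSE is $O(\kappa^2\sigma^2\ell/N)$.

(b) Start with the ball of radius $2\sigma$. Query the centroid $\theta_t$ of the current body, obtain the average $g_t$, and keep the part where $\langle g_t,\theta-\theta_t\rangle\ge0$.

We use two classical results. First, a nontrivial cut through the centroid keeps at most a fraction $1-1/\mathrm e$ of the volume [15]. Second, a sum of $k$ independent centered vectors of norm at most $b$ has norm above $t$ with probability at most $2\exp(-t^2/(2kb^2))$ [16].

Take $\delta$ to be a large constant times $L\sigma\sqrt{T\ell/N}$. With probability at least $1-1/N$, we have $\|g_t-\bar G(\theta_t)\|\le\delta$ for all $t$. On this event, $\theta=\theta^\star$ satisfies

$$\|\theta\|\le\sigma,\qquad\langle g_t,\theta-\theta_t\rangle\ge\frac\mu2\|\theta-\theta_t\|^2-\frac{\delta^2}{2\mu}\quad\text{for all }t. \tag{14}$$

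Output any solution of (14), or $0$ if there is none.

Suppose two solutions were at least $4\delta/\mu$ apart. Their midpoint $\theta$ would satisfy $\langle g_t,\theta-\theta_t\rangle\ge3\delta^2/(2\mu)$ for all $t$, so every cut would be nontrivial. Since $\|g_t\|\le3L\sigma$ and $\delta^2\ge L^2\sigma^2/N$, the ball of radius $\sigma/(3N)$ around the midpoint would survive every cut. This is impossible once $(1-1/\mathrm e)^T<(6N)^{-d}$, which holds for some $T=O(d\ell)$.

The MSE is therefore at most $16\delta^2/\mu^2+4\sigma^2/N=O(\kappa^2\sigma^2d\ell^2/N)$. Without noise, the same argument applies with $\delta=L\sigma/\sqrt N$. □
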